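# The Square Root Normal Field Distance and Reparametrizations of Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root normal field (SRNF) distance between two surfaces is an infimum over reparametrizations. It is known to equal the Wasserstein–Fisher–Rao (WFR) distance between their area measures. We determine how fast this value is approached. For piecewise linear surfaces, $L$-bi-Lipschitz reparametrizations reach the squared distance up to an error $O(1/L)$, and this order is optimal. For an open and dense set of pairs of smooth closed surfaces we prove a dichotomy: either both surfaces are convex and there is a unique optimal reparametrization, or the least error is of order $L^{-2/3}$, up to a logarithmic factor. We obtain the corresponding sharp exponents for all Sobolev norms $W^{1,p}$.

**Contents.** 1. Introduction. 2. The SRNF distance and the dual transport problem. 3. Permutations of squares and bi-Lipschitz maps. 4. The distortion of almost optimal reparametrizations. 5. Conclusion.

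## 1. Introduction

This paper makes a known link between elastic shape analysis and unbalanced optimal transport quantitative. It has two parts. First we develop tools for realizing a transport plan by a homeomorphism of controlled distortion. Then we determine how distorted a reparametrization must be in order to compute the SRNF distance to a given accuracy. We begin with the earlier work.

**Background:** The SRNF distance of Jermyn, Kurtek, Klassen and Srivastava [12] compares weighted normal fields in $L^2$ and minimizes over reparametrizations. The WFR distance [7, 16] compares measures of possibly different masses. Bauer, Hartman and Klassen [1] proved that, for piecewise linear (PL) surfaces, the first equals the second evaluated on the area measures. The same authors later extended this identity to all Lipschitz surfaces [11]. Both proofs extend a partially defined homeomorphism arbitrarily or argue by density. They give no bound on the reparametrizations and do not decide whether the infimum is attained.

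For curves, the existence of optimal reparametrizations is studied in [4, 14]. Cristinelli and Iglesias [8] recently proved both existence and the WFR identity for convex plane loops. The regularity of WFR transport is treated by Gallouët, Ghezzi and Vialard [10]. Transport problems with a vanishing penalty on the oscillation of the map appear in [6, 9]. Our problem has the further constraint that the maps be homeomorphisms. We know of no earlier rate for the SRNF distance.

**Contributions:** Let $\Lambda_p(\varepsilon)$ be the infimum of $\|D\gamma\|_{L^p}+\|D\gamma^{-1}\|_{L^p}$ over the reparametrizations $\gamma$ that achieve the squared WFR distance up to an error $\varepsilon$. The theorems of [1, 11] say that this error is never negative and that $\Lambda_\infty(\varepsilon)$ is finite. Our main result, Theorem 4.1, replaces finiteness by growth rates.

- For all PL surfaces, $\Lambda_p(\varepsilon)\le C\varepsilon^{-1+1/p}$, and the exponent is optimal.
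- For all smooth closed surfaces, $\Lambda_p(\varepsilon)\le C\varepsilon^{-2+1/p}$.
- For a generic pair of smooth closed surfaces of any genus, not both convex,
$$c\,\varepsilon^{-3/2+1/p}\le\Lambda_p(\varepsilon)\le C\,\varepsilon^{-3/2+1/p}\log^5(1/\varepsilon).$$

In the last case no optimal reparametrization exists, and minimizing sequences are unbounded even in $W^{1,1}$.

Section 2 expresses the error through a convex body that solves the dual transport problem. Section 3 realizes a permutation of small squares by a bi-Lipschitz map, with a constant that depends on how well the permutation respects a sweep of the square. Section 4 combines these results and proves the lower bounds.

## 2. The SRNF distance and the dual transport problem

In this section we fix notation, derive a formula for the error of a reparametrization, and estimate the potentials that occur in it. The positive constants $c,C$ may depend on the surfaces and on $p$, but never on the small parameters $\varepsilon,\delta,r$.

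### 2.1. The SRNF framework

Let $M$ be a compact, connected, oriented Riemannian surface, and let $\Gamma$ be its group of orientation preserving bi-Lipschitz homeomorphisms. Let $f_1,f_2:M\to\mathbb R^3$ be smooth or PL immersions, with Gauss maps $n_i$ and area elements $dA_i=a_i\,dx$. Their SRNFs and area measures are
$$q_i=\sqrt{a_i}\,n_i,\qquad \mu_i=(n_i)_\#A_i .$$
The group $\Gamma$ acts by $q*\gamma=\sqrt{\det D\gamma}\;q\circ\gamma$.

A semi-coupling is a pair of measures $\eta_1,\eta_2$ on $S^2\times S^2$ such that the $i$-th marginal of $\eta_i$ is $\mu_i$. The WFR distance is given by a supremum over semi-couplings:
$$\operatorname{WFR}(\mu_1,\mu_2)^2=\mu_1(S^2)+\mu_2(S^2)-2\sup\int u\cdot v\;d\sqrt{\eta_1\eta_2}. \tag{2.1}$$

**Theorem 2.1** ([1], [11, Theorem 3.1]). *We have $\inf_{\gamma\in\Gamma}\|q_1-q_2*\gamma\|_{L^2}=\operatorname{WFR}(\mu_1,\mu_2)$.*

**Definition 2.2.** For $\gamma\in\Gamma$ and $1\le p\le\infty$ let
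$$\mathcal E(\gamma)=\|q_1-q_2*\gamma\|_{L^2}^2-\operatorname{WFR}(\mu_1,\mu_2)^2,\qquad \|\gamma\|_p=\|D\gamma\|_{L^p}+\|D\gamma^{-1}\|_{L^p},$$
$$\Lambda_p(\varepsilon)=\inf\{\|\gamma\|_p:\ \gamma\in\Gamma,\ \mathcal E(\gamma)\le\varepsilon\}.$$

These quantities do not change if we exchange the surfaces and invert $\gamma$.

### 2.2. Dual pairs

For the rest of this section $M$ is closed and $f_1,f_2$ are smooth. Let $K\subset\mathbb R^3$ be a convex body with $0$ in its interior. Write $h$ and $h^\circ$ for the support functions of $K$ and of its polar $K^\circ$. For $u,v\in S^2$ put
$$H(u,v)=1-\frac{u\cdot v}{h(u)h^\circ(v)}\ge0 .$$
With subdifferentials taken in $\mathbb R^3$, we have
$$H(u,v)=0\iff v/h^\circ(v)\in\partial h(u)\iff u/h(u)\in\partial h^\circ(v). \tag{2.2}$$

**Definition 2.3.** A *dual pair* $(K,\varpi)$ consists of such a body and a measure $\varpi$ on $\{H=0\}$ with marginals $\lambda_1=h^2\mu_1$ and $\lambda_2=(h^\circ)^2\mu_2$.

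The next lemma is a form of the duality in [10, 16]. The use of convex bodies for this cost goes back to Oliker [18].

**Lemma 2.4.** *A dual pair exists. For any dual pair, let $\omega_1=h(n_1)^2A_1$ and $\omega_2=h^\circ(n_2)^2A_2$, and let $J$ be the density of $\gamma^*\omega_2$ with respect to $\omega_1$. Then*
$$\mathcal E(\gamma)=\int_M\Big[(1-\sqrt J)^2+2\sqrt J\,H(n_1,n_2\circ\gamma)\Big]d\omega_1 . \tag{2.3}$$

*Proof.* By Stokes' theorem $\mu_i$ has barycenter $0$. It is not supported on a great circle, since every height function has a critical point. Hence $\int(u\cdot z)_+^2d\mu_i(u)\ge c|z|^2$. A bound on
$$\mathcal J(K)=\int h^2d\mu_1+\int(h^\circ)^2d\mu_2$$
therefore bounds both $K$ and $K^\circ$. By Blaschke's selection theorem, $\mathcal J$ has a minimizer $K$.

Suppose that positive continuous functions $a,b$ on $S^2$ satisfy $a(u)b(v)\ge u\cdot v$. Then they dominate the support functions of $\operatorname{conv}\{v/b(v)\}$ and of its polar, so $\int a^2d\mu_1+\int b^2d\mu_2\ge\mathcal J(K)$.

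Let $\varphi,\psi$ be continuous with $\varphi(u)+\psi(v)>0$ on $\{H=0\}$. For small $t>0$ we may take $a=he^{t\varphi}$ and $b=h^\circ e^{t\psi}$, which gives $\int\varphi\,d\lambda_1+\int\psi\,d\lambda_2\ge0$. The pairs of marginals of measures on $\{H=0\}$ form a weak-$*$ closed convex cone. By the Hahn–Banach theorem this cone contains $(\lambda_1,\lambda_2)$. This proves existence.

For every semi-coupling, $2\int u\cdot v\,d\sqrt{\eta_1\eta_2}\le\mathcal J(K)$. Given a dual pair, equality holds for $\eta_1=\varpi/h^2$ and $\eta_2=\varpi/(h^\circ)^2$. Thus
$$\mathcal E(\gamma)=\mathcal J(K)-2\langle q_1,q_2*\gamma\rangle=\int\big(1+J-2\sqrt J\,(1-H)\big)\,d\omega_1 .\qquad\square$$

### 2.3. Oscillation of the potentials

Let $Q\subset\mathbb R^2$ be a square of side $r$, and let $\psi$ be convex near the concentric double $2Q$. Then
$$\operatorname{diam}\partial\psi(Q)\le Cr^{-1}\,\Delta\psi(2Q), \tag{2.4}$$
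where $\Delta\psi$ is the Laplacian as a measure. To see this, scale to $r=1$. The Poincaré inequality gives an affine function $l$ with $\|\psi-l\|_{L^1(2Q)}\le C\Delta\psi(2Q)$. The Lipschitz constant near $Q$ of the convex function $\psi-l$ is bounded by a multiple of this norm.

Our first estimate will show that discretizing at scale $\delta$ costs only $\delta^2$, even though $h$ need not be differentiable.

**Lemma 2.5.** *Let $(x_\sigma,y_\sigma)$ be a family of points of $M\times M$ with $H(n_1(x_\sigma),n_2(y_\sigma))=0$. Suppose that each ball of radius $\delta$ contains $x_\sigma$ or $y_\sigma$ for at most $C_0$ indices $\sigma$. Then, for small $\delta$,*
$$\sum_\sigma\sup\big\{H(n_1(x),n_2(y)):\ \operatorname{dist}(x,x_\sigma),\operatorname{dist}(y,y_\sigma)\le C_0\delta\big\}\le C(C_0).$$

*Proof.* Put $u_\sigma=n_1(x_\sigma)$, $v_\sigma=n_2(y_\sigma)$, $z=v_\sigma/h^\circ(v_\sigma)$ and $w=u_\sigma/h(u_\sigma)$. Since $z\cdot w=1$,
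$$h(u)h^\circ(v)-u\cdot v=(h(u)-z\cdot u)\,h^\circ(v)+(z\cdot u)(h^\circ(v)-w\cdot v)-\big(u-(z\cdot u)w\big)\cdot\big(v-(w\cdot v)z\big).$$
The two factors of the last term vanish at $u_\sigma$ and $v_\sigma$, respectively. That term is therefore $O(\delta^2)$, and there are $O(\delta^{-2})$ indices.

For the first term we work in finitely many charts. For large $C_1$ the functions $z'\cdot n_1(x)+C_1|x|^2$, $z'\in K$, are convex, and so is their maximum $\psi=h\circ n_1+C_1|x|^2$. By (2.2), the function with $z'=z$ touches $\psi$ at $x_\sigma$. It lies above its tangent plane there, and this plane supports $\psi$. Hence
$$h(n_1(x))-z\cdot n_1(x)\le C\delta\operatorname{diam}\partial\psi(Q_\sigma)\le C\Delta\psi(2Q_\sigma),$$
where $Q_\sigma$ is a square of side $C\delta$ about $x_\sigma$. The squares $2Q_\sigma$ have bounded overlap, so the sum is bounded. The second term is treated in the same way. $\square$

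A Gauss map is *stable* if it satisfies two conditions. First, in suitable charts around each point and its image it has one of the forms
$$(x_1,x_2),\qquad (x_1,x_2^2)\ \text{ (fold)},\qquad (x_1,x_2^3+x_1x_2)\ \text{ (cusp)}.$$
Second, the images of its singular curves meet only in transversal double points, none of which is a cusp. Bleecker and Wilson [2] proved that the immersions with stable Gauss map are open and dense in the $C^\infty$ topology.

**Lemma 2.6.** *Let $n_2$ be stable and $0<r\le1$. Then $M$ has a finite cover by closed sets $E$ of diameter at most $r$ with*
$$\sum_E\operatorname{diam}\partial h^\circ(n_2(E))\le Cr^{-1}\log^2(2/r).$$

*Proof.* **Step 1 (normal forms).** All covers below consist of $O(r^{-2})$ sets of diameter $O(r)$, which suffices.

Let $\chi$ be a local parametrization of $S^2$. The function $\psi(\xi)=h^\circ(\chi(\xi))+C_1|\xi|^2$ is convex and Lipschitz on a disc, and we extend it to the plane with these properties. If $w\in\partial h^\circ(\chi(\xi))$, then
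$$D\chi(\xi)^Tw+2C_1\xi\in\partial\psi(\xi),\qquad w\cdot\chi(\xi)=h^\circ(\chi(\xi)).$$
These data determine $w$ in a Lipschitz manner. Hence $\operatorname{diam}\partial h^\circ(\chi(B))\le C(\operatorname{diam}\partial\psi(B)+\operatorname{diam}B)$ for every subset $B$ of the disc.

It is thus enough to bound $\sum_E\operatorname{diam}\partial\psi(n(E))$ for the three normal forms $n$ on $[-1,1]^2$, uniformly over $1$-Lipschitz convex functions $\psi$. The same argument shows that such a bound survives smooth changes of coordinates. For the identity map, the grid of mesh $r$ and (2.4) give the bound $C/r$.

**Step 2 (folds).** The fold maps the squares of this grid to the rectangles
$$R_{ij}=[ir,(i+1)r]\times[j^2r^2,(j+1)^2r^2],\qquad 0\le j\le1/r,$$
of heights $b_j=(2j+1)r^2\le3r$. Rescaling $R_{ij}$ to a square and applying (2.4), we get
$$\operatorname{diam}\partial\psi(R_{ij})\le C\Big(\frac r{b_j^2}\,\psi_{11}(2R_{ij})+\frac1r\,\psi_{22}(2R_{ij})\Big).$$
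The rectangles $2R_{ij}$ have bounded overlap, so the second terms sum to at most $C/r$. Integration along horizontal lines gives $\sum_i\psi_{11}(2R_{ij})\le Cb_j$. The first terms therefore sum to at most $C\sum_jr/b_j\le Cr^{-1}\log(2/r)$.

**Step 3 (cusps).** Let $s_\rho(x)=(\rho^2x_1,\rho x_2)$ for $0<\rho\le1$, and let $B$ be the closure of $[-1,1]^2\setminus s_{1/2}([-1,1]^2)$. On $B$ the cusp map has only regular points and folds. The function $\psi_\rho(\xi)=\rho^{-2}\psi(\rho^2\xi_1,\rho^3\xi_2)$ is convex and $1$-Lipschitz, and
$$\operatorname{diam}\partial\psi(n(s_\rho E))\le\rho^{-1}\operatorname{diam}\partial\psi_\rho(n(E)).$$
For each dyadic $\rho\in[r,1]$, cover $B$ at scale $r/\rho$ using Steps 1 and 2, and apply $s_\rho$. The resulting $O(\rho^2/r^2)$ sets have diameter $O(r)$ and contribute at most $Cr^{-1}\log(2/r)$. There are $O(\log(2/r))$ values of $\rho$. The remaining central box has diameter $O(r)$ and contributes at most $2$. $\square$

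**Lemma 2.7.** *Let $n_1$ be stable. There is $e\in S^2$ such that, for all $t\in\mathbb R$ and $0<r\le1$, the set $\{|e\cdot n_1-t|\le r\}$ has area at most $Cr\log(2/r)$.*

*Proof.* By the Morse lemma it suffices to make $F=e\cdot n_1$ a Morse function. By Sard's theorem, almost every $e$ has the following properties: $\pm e$ are regular values of $n_1$, the differential $dF$ is nonzero at the finitely many cusps, and $F$ restricts to a Morse function on the curves of fold points.

At a critical point of $F$ where $n_1$ is regular we have $n_1=\pm e$, and the Hessian $\mp Dn_1^TDn_1$ is nondegenerate. At a fold write $F=G(x_1,x_2^2)$. If the point is critical, then $G_1=0$. Moreover $G_2\ne0$ because $n_1\ne\pm e$, and $G_{11}\neq0$ by the last property. So the Hessian $\operatorname{diag}(G_{11},2G_2)$ is nondegenerate. $\square$

## 3. Permutations of squares and bi-Lipschitz maps

In this section we construct the homeomorphisms needed for the upper bounds. All constants here are absolute.

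Let $Q_0=[-\frac12,\frac12]^2$. We use polar coordinates $(r,\theta)\in[0,1]\times\mathbb R/\mathbb Z$, in which $\theta$ runs along $\partial(rQ_0)$ with constant speed. Let $\delta=2^{-N}$. The dyadic subsquares of side $\delta$ are called *cells*, and $Q$ denotes dyadic subsquares of side at least $\delta$. For an integer valued function $\ell$ on the cells and $k\in\mathbb Z$, put
$$w_k(\ell)=\delta^{-1}\sum_{Q:\ \min_Q\ell\,\le\, k\,\le\,\max_Q\ell}\operatorname{side}(Q).$$
If the cells are swept in the order given by $\ell$, this measures the length of the front at time $k$ on all scales.

**Theorem 3.1.** *Let $\pi$ be a permutation of the cells, let $\ell$ be arbitrary, and put*
$$W=\sum_kw_k(\ell)\,w_k(\ell\circ\pi^{-1}).$$
*There is a $CW$-bi-Lipschitz homeomorphism $g$ of $Q_0$ that fixes $\partial Q_0$ pointwise and has the following property. Each cell $\sigma$ contains a concentric square on which $g$ is the translation taking $\sigma$ to $\pi\sigma$, and these squares have total area at least $1-\delta^2$.*

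Note that $w_k(\ell)\ge\#\ell^{-1}(k)$, so $W\ge\delta^{-2}$.

**Remark 3.2.** Approximation through permutations of cubes is classical; see Lax [15] and Brenier–Gangbo [3]. What we need is the dependence of the Lipschitz constant on $W$. We obtain it from the following two results.

**(A)** (Matoušek, Sedgwick, Tancer and Wagner [17, Theorem 1.1].) Consider two systems of properly embedded arcs on a sphere with holes, one of $m$ disjoint arcs and one of $m'$ disjoint arcs. Some homeomorphism fixing the boundary pointwise moves the second system so that it meets the first in at most $Cmm'$ points. The constant does not depend on the number of holes.

**(B)** (Schnyder [20].) A plane triangulation with $F$ inner faces has a straight line embedding in the triangle $\{z\in\mathbb R^3_{\ge0}:z_1+z_2+z_3=1\}$, with the outer vertices at the corners, that has the following property. For each edge $xy$ and each other vertex $z$, there is an index $i$ with $z_i\ge\max(x_i,y_i)+1/F$.

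We first prove a technical lemma. Simplicial discs carry the path metric in which all triangles are equilateral of side $1$. Fix an orientation preserving bi-Lipschitz map $\iota$ from such a triangle onto $\frac12Q_0$. Call a homeomorphism *$m$-controlled* if it is $C$-Lipschitz and its inverse is $Cm$-Lipschitz.

**Lemma 3.3.** *Let $D$ be an oriented simplicial disc with $m$ triangles and vertex degrees at most $12$, and let $t$ be a triangle disjoint from $\partial D$. Let $\beta:\partial D\to\partial Q_0$ be an orientation preserving homeomorphism with speed between $1/m$ and $1$. Then there is an $m$-controlled homeomorphism $D\to Q_0$ that equals $\beta$ on $\partial D$ and $\iota$ on $t$.*

*Proof.* **Step 1 (a drawing).** Insert $m$ nested triangles in $t$, dividing each resulting annulus into six triangles. Join a new vertex $a$ to the boundary vertices $b_0,\dots,b_j$ of $D$. Apply (B) with outer face $ab_0b_j$ and $a=(1,0,0)$.

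Each vertex is at distance at least $c/m$ from each edge not containing it. Hence all altitudes of the triangles of $D$ are at least $c/m$, and the resulting simplicial map $G$ on $D$ is $m$-controlled on each triangle. Each of the $m$ annuli has width at least $c/m$, so $G(t)$ contains a disc of radius $c$.

Apply the inequality in (B) to the edge $ab_i$ and the vertex $b_{i+1}$, and then with $b_i,b_{i+1}$ exchanged. It shows that $z_2$ and $z_3$ change in opposite directions from $b_i$ to $b_{i+1}$, each by at least $c/m$. The ratio $z_2:z_3$ is monotone in $i$, because the edges leave $a$ in order. In the coordinates $\xi=z_2-z_3$ and $\eta=z_1$ we therefore have
$$G(D)=\{|\xi|\le1,\ 0\le\eta\le\varphi(\xi)\},$$
where $\varphi$ is $1$-Lipschitz and $\varphi(\pm1)=0$. Along the path $b_0\dots b_j$, the coordinate $\xi$ has speed between $c/m$ and $2$.

**Step 2 (boundary values).** Attach a collar $\partial D\times[0,1]$ to $D$. Over the path $b_0\dots b_j$, extend $G$ by
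$$(s,\tau)\mapsto\big(\xi(s),\,(1-\tau)\varphi(\xi(s))+2\tau\big).$$
This map has bounded derivative and Jacobian at least $c/m$ in absolute value. The image is now $[-1,1]\times[0,2]$.

Three sides of the remaining square of the collar are mapped linearly to the left, bottom and right sides of this rectangle. Extend over that square by a fixed bi-Lipschitz map onto the U-shaped rest of $R=[-2,2]\times[-1,2]$.

The maps $G|_t$ lie in a compact family of affine embeddings into the interior of $R$. We can therefore compose $G$ with a uniformly bi-Lipschitz map $R\to\frac34Q_0$ so that it equals $\iota$ on $t$.

Map a second collar $\partial D\times[1,2]$ onto the frame $\frac34\le r\le1$. Let $r$ be linear in the collar variable, and let $\theta$ interpolate linearly between the present boundary map and $\beta$, using lifts at bounded distance from each other. The derivative is bounded and the Jacobian is at least $c/m$. We now have an $m$-controlled map of the collared disc onto $Q_0$.

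**Step 3 (absorbing the collars).** Cut the $\frac1{10}$-neighbourhood of $\partial D$ in $D$ along the perpendiculars at the midpoints of the boundary edges. By the degree bound, the pieces have finitely many possible shapes. The neighbourhood is therefore uniformly bi-Lipschitz to $\partial D\times[-1,0]$, by a map that is the identity on $\partial D=\partial D\times\{0\}$. Stretching $[-1,0]$ to $[-1,2]$ identifies $D$ with the collared disc and does not move $t$. $\square$

*Proof of Theorem 3.1.* Let $X$ be the graph formed by the edges of the cells. Write $w_k=w_k(\ell)$ and $w_k'=w_k(\ell\circ\pi^{-1})$.

**Step 1 (a sweep by arcs).** For $Q$ of side $2^{-j}$, let $B_Q$ be $Q$ with a margin of width $j\delta/(4N)$ removed. The boxes of the four children of $Q$ are disjoint and lie in the interior of $B_Q$.

We construct disjoint polygonal arcs $\alpha_k^Q$, for $\min_Q\ell\le k<\max_Q\ell$. They cross $B_Q$ from left to right and are ordered from bottom to top. The center of a cell $\sigma\subset Q$ lies below $\alpha_k^Q$ exactly when $\ell(\sigma)\le k$.

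If $Q$ is a cell, there is nothing to construct. Otherwise, join the left side of $B_Q$, the four child boxes and the right side of $B_Q$ in a chain by five disjoint thin corridors. Each corridor has boundedly many bends, and each child box is entered on its left and exited on its right. The arcs run in parallel through the corridors. At a child $Q'$, the $k$-th arc skirts $B_{Q'}$ below if $k<\min_{Q'}\ell$, skirts it above if $k\ge\max_{Q'}\ell$, and follows $\alpha_k^{Q'}$ otherwise.

Outside the child boxes, $\alpha_k^Q$ consists of boundedly many segments. In general position, these meet $X$ at most $C\operatorname{side}(Q)/\delta$ times.

The arcs $\alpha_k=\alpha_k^{Q_0}$ cut $Q_0$ into discs $\Omega_k$, where $\Omega_k$ contains exactly the centers of the cells with $\ell=k$. Its boundary arcs $\alpha_{k-1}$ and $\alpha_k$ enter only boxes counted in $w_k$, so they meet $X$ at most $Cw_k$ times. A cell meeting $\Omega_k$ either meets one of these arcs or has label $k$. Hence $X\cap\Omega_k$ consists of at most $Cw_k$ edges and pieces of edges.

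The same construction for $\ell\circ\pi^{-1}$, with the same end points on $\partial Q_0$, gives arcs $\alpha_k'$ with the analogous bound $Cw_k'$.

**Step 2 (a homeomorphism with few crossings).** Choose a PL homeomorphism $g_0$ of $Q_0$ that fixes the boundary, maps $\alpha_k$ to $\alpha_k'$, and maps the center of each $\sigma$ to the center of $\pi\sigma$. We may assume that $X$ and $Y=g_0^{-1}(X)$ are in general position in the interior of $Q_0$.

Remove from $\Omega_k$ small discs about the centers and about the vertices of $X$ and $Y$, using half discs on $\partial Q_0$. Apply (A) to the arcs of $X$ and $Y$ in the remaining surface, and change $g_0$ accordingly. Then $g_0$ still fixes $\partial Q_0$ and permutes the centers by $\pi$, and the plane graph $X\cup Y$ has at most $CW$ vertices.

This graph has degrees at most $4$. It is $2$-connected, being a union of two $2$-connected graphs with a common cycle, so its faces are bounded by cycles. Subdivide each edge once. In each face with $j$ sides, place a smaller $j$-gon, fill the ring around it with $2j$ alternating triangles, and triangulate the $j$-gon by a zigzag. We obtain a simplicial disc $\Sigma$ with $m\le CW$ triangles and degrees at most $12$.

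For each $\sigma$, choose a zigzag triangle $t_\sigma$ in the face containing the center of $\sigma$. It lies in the interior of both $\sigma$ and $g_0^{-1}(\pi\sigma)$. These two sets are subdiscs of $\Sigma$, with $m_\sigma$ and $m_\sigma'$ triangles, say.

**Step 3 (two drawings of $\Sigma$).** Each edge $e$ of the original grid gives two paths in $\Sigma$, namely $e$ and $g_0^{-1}(e)$. Let $G_1$ map the first, and $G_2$ the second, onto $e$ with constant speed. Then $G_1=G_2$ on $\partial\Sigma$.

By Lemma 3.3, scaled by $\delta$, extend $G_1$ to a map of the subdisc $\sigma$ onto the cell $\sigma$. Likewise extend $G_2$ to a map of $g_0^{-1}(\pi\sigma)$ onto $\pi\sigma$. Use the same map $\iota$ on $t_\sigma$ in both cases.

Put $\vartheta_\sigma=(m_\sigma+m'_\sigma)/(4m)\le\frac12$. Compose both maps with the radial, piecewise linear map of the cell that fixes its boundary and dilates the central square of side $\delta/2$ to side $(1-\vartheta_\sigma)\delta$. This radial map is $C$-Lipschitz, and its inverse is $C/\vartheta_\sigma$-Lipschitz.

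The resulting homeomorphisms $G_1,G_2:\Sigma\to Q_0$ are $C\delta$-Lipschitz, and their inverses are $Cm/\delta$-Lipschitz. Thus $g=G_2\circ G_1^{-1}$ is $CW$-bi-Lipschitz. It is the required translation on the dilated squares, whose complement has area at most $2\delta^2\sum_\sigma\vartheta_\sigma=\delta^2$. $\square$

## 4. The distortion of almost optimal reparametrizations

We now state and prove the main result. We write $\kappa_i$ for the Gauss curvature of a smooth immersion $f_i$. An *ovaloid* is a smooth closed surface of positive curvature.

**Theorem 4.1.** *Let $1\le p\le\infty$. The following estimates hold for all sufficiently small $\varepsilon>0$.*

**(a)** *If $f_1,f_2$ are PL surfaces, with or without boundary, then $\Lambda_p(\varepsilon)\le C\varepsilon^{-1+1/p}$, and PL reparametrizations achieve this bound. For some pair of embedded polyhedral spheres, $\Lambda_p(\varepsilon)\ge c\,\varepsilon^{-1+1/p}$.*

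**(b)** *If $M$ is closed and $f_1,f_2$ are smooth, then $\Lambda_p(\varepsilon)\le C\varepsilon^{-2+1/p}$.*

**(c)** *Let $M$ be closed. There is a $C^\infty$-open and dense set of pairs of smooth immersions, each of which satisfies one of the following.*

1. *Both surfaces are ovaloids. Exactly one $\gamma\in\Gamma$ attains the SRNF distance, and it is a smooth diffeomorphism.*
2. *We have*
$$c\,\varepsilon^{-3/2+1/p}\le\Lambda_p(\varepsilon)\le C\,\varepsilon^{-3/2+1/p}\log^5(1/\varepsilon).$$

**Remark 4.2.** In case (c)(2), minimizing over $L$-bi-Lipschitz maps overestimates the squared distance by $L^{-2/3+o(1)}$. Adding a Dirichlet penalty $\alpha\|\gamma\|_2^2$ raises the infimum by $\alpha^{1/3+o(1)}$ as $\alpha\to0$. Case (c)(1) follows from known regularity theory, by the bootstrap used in [10]. We include it to complete the dichotomy.

### 4.1. Piecewise linear surfaces

The upper bound refines the construction of [1] by controlling the map between the paired triangles.

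*Proof of Theorem 4.1(a).* **Step 1 (pairing).** Let the triangular faces of $f_1$ have normals $u_i$, and those of $f_2$ normals $v_j$. By [1, Section 2.2], the supremum in (2.1) is the maximum of
$$\sum_{i,j\ge1}\sqrt{A_{ij}B_{ij}}\;u_i\cdot v_j$$
over nonnegative numbers for which $\sum_{j\ge0}A_{ij}$ and $\sum_{i\ge0}B_{ij}$ are the areas of the respective faces.

Fix a maximizer. Cut the faces of $f_1$ into triangles whose areas are the nonzero $A_{ij}$, and those of $f_2$ into triangles whose areas are the nonzero $B_{ij}$. If $i,j\ge1$ and $A_{ij}B_{ij}>0$, call the two corresponding triangles *paired*.

**Step 2 (squeezing).** For $0<\eta\le\frac12$, subdivide each of these triangles as follows. Its *core* is its copy scaled by $1-\eta$ about the barycenter. Cut each of the three surrounding trapezoids by a diagonal. Choose one of the six thin triangles, say $xyz$, where $xy$ joins a vertex to the corresponding vertex of the core. Subdivide it at $o=\eta z+(1-\eta)(x+y)/2$, and call $xyo$ the *pocket*.

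The pocket has diameter of order $\eta$ and area of order $\eta^2$. All other triangles have area at least $c\eta$. So all altitudes are at least $c\eta$.

For the $i$-th surface, let $s_i:M\to M$ be the simplicial map from the subdivision with $\eta=\frac12$ to the one with $\eta=\varepsilon$. It fixes the boundaries of the triangles of Step 1. It is $C$-Lipschitz, and its inverse is $C/\varepsilon$-Lipschitz.

By the PL disc theorem [19], orientation preserving PL maps between two finite families of disjoint discs in the interior of $M$ extend to a PL homeomorphism of $M$. Choose such a homeomorphism $\gamma_0$, independent of $\varepsilon$, with these properties for $\eta=\frac12$:

- it maps paired cores onto each other affinely;
- it maps the unpaired cores of $f_1$ into a pocket of $f_2$;
- its inverse maps the unpaired cores of $f_2$ into a pocket of $f_1$.

Put $\gamma=s_2\circ\gamma_0\circ s_1^{-1}$.

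**Step 3 (estimates).** The paired cores contribute $(1-\varepsilon)^2\sum\sqrt{A_{ij}B_{ij}}\,u_i\cdot v_j$ to $\langle q_1,q_2*\gamma\rangle$. The contribution of any set $E$ is at most $\sqrt{A_1(E)A_2(\gamma E)}$ in absolute value. For the unpaired cores of either surface, one of these two areas is $O(\varepsilon^2)$. For the rest of $M$, both are $O(\varepsilon)$. Hence $\mathcal E(\gamma)\le C\varepsilon$.

The derivatives of $\gamma$ and $\gamma^{-1}$ are bounded on the respective cores. They are at most $C/\varepsilon$ on the complements, which have area $O(\varepsilon)$. This proves the upper bound.

**Step 4 (optimality).** Move one vertex of a regular hexagon to its center. This exchanges two consecutive edge vectors and multiplies the area by $2/3$. Let $f_1$ bound the prism of height $1$ over the dented hexagon. Let $f_2$ bound the prism of height $\sqrt{3/2}$ over the regular hexagon scaled by $\sqrt{2/3}$. Then $\mu_1=\mu_2$.

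There are two adjacent side faces $F_0,F_1$ of $f_1$ whose normals belong to disjoint faces of $f_2$. Choose a Lipschitz function $\chi$ that equals $0$ near the first of these disjoint faces and $1$ near the second.

If $\mathcal E(\gamma)\le\varepsilon$, then $Z=\{n_2\circ\gamma\ne n_1\}$ has area at most $C\varepsilon$. Outside $Z$, the function $\chi\circ\gamma$ equals $0$ on $F_0$ and $1$ on $F_1$. The Poincaré inequality on $F_0\cup F_1$ gives
$$c\le\int_{F_0\cup F_1}|\nabla(\chi\circ\gamma)|\le C\int_Z|D\gamma|\le C\varepsilon^{1-1/p}\|\gamma\|_p .\qquad\square$$

### 4.2. Upper bounds for smooth surfaces

From now on $M$ is closed and $f_1,f_2$ are smooth.

**Proposition 4.3.** *The bound in Theorem 4.1(b) holds. If both Gauss maps are stable, then the upper bound in Theorem 4.1(c)(2) holds.*

*Proof.* Fix a dual pair. The measures $\omega_1,\omega_2$ have positive Lipschitz densities and equal mass.

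**Step 1 (charts).** If the genus is positive, restrict the universal covering map to a convex fundamental polygon in the Euclidean plane or in the Klein model. For the sphere, parametrize a hemisphere bounded by two meridians by a closed disc, and then double the longitude. In either case we obtain a surjection from a plane convex body onto $M$ with positive Lipschitz Jacobian.

Precompose it with the positively homogeneous radial map from $Q_0$ onto that body, and call the result $\Theta$. It maps the interior of $Q_0$ homeomorphically onto the complement of finitely many smooth arcs. Both $D\Theta$ and its inverse are bounded.

The normalized pullback of $\omega_i$ has the form $2r\rho(r,\theta)\,dr\,d\theta$. Here $\rho$ lies between positive constants and is uniformly Lipschitz in $r$. With $\bar\rho(r)=\int_0^1\rho\,d\theta$, Knothe's triangular map
$$P_i^{-1}(r,\theta)=\Big(\Big(\int_0^r2s\bar\rho(s)\,ds\Big)^{1/2},\ \frac1{\bar\rho(r)}\int_0^\theta\rho(r,\theta')\,d\theta'\Big)$$
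is a bi-Lipschitz homeomorphism of $Q_0$ that takes this measure to Lebesgue measure. Thus $\Theta_i=\Theta\circ P_i$ takes Lebesgue measure to $\omega_i/\omega_i(M)$.

By comparing areas, we see that a set of diameter at most $r$ meets $\Theta_i(Q)$ for only boundedly many dyadic squares $Q$ of side $r$.

**Step 2 (the reparametrization).** Disintegrating $\omega_i$ over $n_i$, we lift $\varpi$ to a coupling of $\omega_1$ and $\omega_2$ supported where $H(n_1(x),n_2(y))=0$. Its masses on the sets $\Theta_1(\sigma)\times\Theta_2(\tau)$ form a multiple of a doubly stochastic matrix. By Birkhoff's theorem there are a permutation $\pi$ of the cells and points
$$x_\sigma\in\Theta_1(\sigma),\qquad y_\sigma\in\Theta_2(\pi\sigma),\qquad H(n_1(x_\sigma),n_2(y_\sigma))=0 .$$

Given $\ell$, take $g$ from Theorem 3.1 and rescale it to the square $(1-\delta^2)Q_0$. On the remaining frame, keep $r$ fixed and interpolate $\theta$ linearly between the identity and the boundary values of $P_2^{-1}\circ P_1$. The resulting map $\tilde g$ is $CW$-bi-Lipschitz, since $W\ge\delta^{-2}$. The map $P_2\circ\tilde g\circ P_1^{-1}$ fixes $\partial Q_0$, so it descends to some $\gamma\in\Gamma$ with $\gamma\circ\Theta_1=\Theta_2\circ\tilde g$.

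On the square translated by $\tilde g$ that corresponds to $\sigma$, we have $J=1$ and bounded derivatives of $\gamma^{\pm1}$. There $x$ and $\gamma(x)$ are within $C\delta$ of $x_\sigma$ and $y_\sigma$. The complement of these squares and its image both have area $O(\delta^2)$, and the integrand of (2.3) is at most $C(1+J)$. Lemma 2.5 now yields
$$\mathcal E(\gamma)\le C\delta^2,\qquad \|\gamma\|_p\le C(1+W\delta^{2/p}). \tag{4.1}$$
For constant $\ell$ we have $W\le4\delta^{-4}$. Taking $\delta$ of order $\sqrt\varepsilon$ proves (b).

**Step 3 (a sweep adapted to both surfaces).** Suppose that both Gauss maps are stable. Take $e$ from Lemma 2.7 and put
$$\ell(\sigma)=\lfloor e\cdot n_1(x_\sigma)/\delta\rfloor .$$

If a square $Q$ of side $r$ is counted in $w_k(\ell)$, then $|e\cdot n_1-k\delta|\le Cr$ on $\Theta_1(Q)$. By Lemma 2.7 there are at most $Cr^{-1}\log(2/r)$ such squares. Summing over dyadic $r\in[\delta,1]$, we get
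$$w_k(\ell)\le C\delta^{-1}\log^2(2/\delta)\qquad\text{for all }k .$$

By (2.2), $n_1(x_\sigma)$ is the radial projection of a point of $\partial h^\circ(n_2(y_\sigma))$. A square $Q$ is therefore counted in $w_k(\ell\circ\pi^{-1})$ for at most $2+C\delta^{-1}d_Q$ values of $k$, where
$$d_Q=\operatorname{diam}\partial h^\circ\big(n_2(\Theta_2(Q))\big).$$

Let $Q$ have side $r$ and take the cover from Lemma 2.6. Since $\Theta_2(Q)$ is connected, any two of its points are linked by a chain of overlapping sets $E$ that meet it. Hence $d_Q$ is at most the sum of $\operatorname{diam}\partial h^\circ(n_2(E))$ over the sets $E$ meeting $\Theta_2(Q)$. Each $E$ occurs for boundedly many $Q$. It follows that
$$\sum_kw_k(\ell\circ\pi^{-1})\le\sum_r\frac r\delta\Big(\frac2{r^2}+\frac{C\log^2(2/r)}{\delta r}\Big)\le C\delta^{-2}\log^3(2/\delta).$$
Thus $W\le C\delta^{-3}\log^5(2/\delta)$, and (4.1) gives the claim. $\square$

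### 4.3. The lower bound

Assume that $\kappa_1$ and $\kappa_2$ vanish only on null sets, as is the case for stable Gauss maps. Then $\mu_1$ and $\mu_2$ are absolutely continuous. Given a dual pair, the maps
$$T=\nabla h/|\nabla h|,\qquad S=\nabla h^\circ/|\nabla h^\circ|$$
are defined almost everywhere. By (2.2), $\varpi=(\mathrm{id},T)_\#\lambda_1=(S,\mathrm{id})_\#\lambda_2$.

For a regular value $u$ in the image of $n_i$, let $\nu_i^u$ be the probability measure on the finite set $n_i^{-1}(u)$ with masses proportional to $1/|\kappa_i|$. The area formula gives $\omega_i=\int\nu_i^u\,d\lambda_i(u)$.

**Definition 4.4.** The pair $(f_1,f_2)$ is *matched* if there is a dual pair such that, for $\varpi$-almost every $(u,v)$, some bijection of the fibres takes $\nu_1^u$ to $\nu_2^v$.

For example, the pair is not matched if $f_1$ is an ovaloid and $\kappa_2$ is negative somewhere. Indeed $n_2$ has degree one, so a regular fibre through a point of negative curvature has at least three elements.

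**Proposition 4.5.** *If the pair is not matched, then $\Lambda_p(\varepsilon)\ge c\,\varepsilon^{-3/2+1/p}$ for small $\varepsilon$.*

The proof shows that a good reparametrization must alternate between sheets of a Gauss map on the scale $\sqrt\varepsilon$. It interpolates between total variation and a weak norm, a device familiar from the study of microstructure [13].

*Proof.* Suppose that the bound fails. Then there are $\varepsilon_j\to0$ and $\gamma_j$ with $\mathcal E(\gamma_j)\le\varepsilon_j$ and $\varepsilon_j^{3/2-1/p}\|\gamma_j\|_p\to0$. Choose $r_j\to0$ such that
$$\varepsilon_j/r_j^2\to0,\qquad r_j\,\varepsilon_j^{1-1/p}\|\gamma_j\|_p\to0 . \tag{4.2}$$
Fix a dual pair. The integrand of (2.3) is at least $(1+J)\min(H,1)$ and at least $(1-\sqrt J)^2$. Hence
$$\int\min\big(H(n_1,n_2\circ\gamma_j),1\big)\,d(\omega_1+\gamma_j^*\omega_2)\le\varepsilon_j,\qquad \|J_j-1\|_{L^1}\to0 . \tag{4.3}$$

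**Claim 1.** *The functions $|n_1\circ\gamma_j^{-1}-S\circ n_2|/r_j$ tend to $0$ in measure.*

*Proof of Claim 1.* By Alexandrov's theorem, for almost every $v$ there is $C_v$ with
$$h^\circ(v+\xi)\le h^\circ(v)+\nabla h^\circ(v)\cdot\xi+C_v|\xi|^2\qquad\text{for all }\xi\in\mathbb R^3 .$$
For $w\in K^\circ$, the left side is at least $w\cdot(v+\xi)$. Optimizing in $\xi$ gives
$$h^\circ(v)-w\cdot v\ge|w-\nabla h^\circ(v)|^2/(4C_v).$$
Taking $w=u/h(u)$, we obtain $\min(H(u,v),1)\ge c_v|u-S(v)|^2$ for all $u$, with $c_v>0$. The claim follows from (4.2) and (4.3).

**Claim 2.** *For $\lambda_1$-almost every $u$, some map between the fibres takes $\nu_1^u$ to $\nu_2^{T(u)}$.*

*Proof of Claim 2.* For $\lambda_1$-almost every $u_0$, the function $h$ is differentiable at $u_0$, and $u_0$ and $v_0=T(u_0)$ are regular values in the images of $n_1$ and $n_2$. It suffices to prove the claim near such a point.

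Choose open discs $V'\Subset V$ about $v_0$ such that $n_2^{-1}(V)$ is a disjoint union of sheets $V^b$, each mapped diffeomorphically onto $V$. Since $v_0$ is the only zero of $H(u_0,\cdot)$, there is a disc $U$ about $u_0$ with $H\ge c$ on $U\times(S^2\setminus V')$. In particular $T(U)\subset V'$. We may assume that $\overline U$ consists of regular values. By (4.3), the set
$$Z_j=\{x\in n_1^{-1}(U):\ n_2(\gamma_j(x))\notin V'\}$$
has area at most $C\varepsilon_j$.

Let $\chi_b:M\to[0,1]$ be smooth, supported in $V^b$, and equal to $1$ on the part of $V^b$ over $V'$. On $U$ define
$$\Phi_j^b(u)=\int\chi_b\circ\gamma_j\,d\nu_1^u,\qquad \Phi^b(u)=\nu_2^{T(u)}(V^b).$$
The gradient of $\chi_b\circ\gamma_j$ vanishes on $n_1^{-1}(U)\setminus Z_j$. Therefore
$$\int_U|\nabla\Phi_j^b|\le C+C\varepsilon_j^{1-1/p}\|\gamma_j\|_p=o(1/r_j). \tag{4.4}$$

Let $\zeta_j$ be any uniformly bounded, $C/r_j$-Lipschitz functions supported in $U$. Using first (4.3) and then Claim 1, we find
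$$\begin{aligned}\int\zeta_j\Phi_j^b\,d\lambda_1&=\int(\zeta_j\circ n_1\circ\gamma_j^{-1})\,\chi_b\,d\omega_2+o(1)\\&=\int(\zeta_j\circ S\circ n_2)\,\chi_b\,d\omega_2+o(1)=\int\zeta_j\Phi^b\,d\lambda_1+o(1).\end{aligned} \tag{4.5}$$

Put $\Psi_j=\Phi_j^b-\Phi^b$, and let $\Psi_j^*$ be its mollification at scale $r_j$ in a chart. By (4.4), and since $\Phi^b$ is a fixed bounded function, $\Psi_j-\Psi_j^*\to0$ in $L^1_{\rm loc}(U)$. Take $\zeta_j=\zeta\Psi_j^*$ in (4.5), with a fixed cutoff $\zeta\ge0$. This gives $\int\zeta\Psi_j^2\,d\lambda_1\to0$.

Pass to a subsequence such that, for almost every $u\in U$, we have $\Phi_j^b(u)\to\Phi^b(u)$ for all $b$ and the fibre over $u$ eventually avoids $Z_j$. For such $u$ and large $j$, the map $\gamma_j$ assigns a sheet to each point of the fibre. This assignment takes $\nu_1^u$ to the weights $(\Phi_j^b(u))_b$. One of the finitely many possible assignments occurs infinitely often, and it proves Claim 2.

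The map in Claim 2 is surjective, because all masses are positive. Exchanging the two surfaces gives a surjection in the opposite direction. So the map is a bijection and the pair is matched, a contradiction. $\square$

### 4.4. Generic pairs

Call a pair *stable* if both Gauss maps are stable. It remains to show that matched pairs are exceptional.

**Lemma 4.6.** *The matched pairs form a closed subset of the stable pairs. Every stable pair that is not a pair of ovaloids is a limit of unmatched stable pairs.*

*Proof.* **Step 1 (closedness).** Let matched stable pairs, with dual pairs $(K_j,\varpi_j)$ as in Definition 4.4, converge to a stable pair. The bounds on $K_j$ and $K_j^\circ$ in the proof of Lemma 2.4 are uniform in $j$. A subsequence therefore converges to a dual pair $(K,\varpi)$ for the limit.

Let $(u,v)\in\operatorname{supp}\varpi$ be a pair of regular values. It is a limit of points at which the two lists of masses for the $j$-th pair agree. By the inverse function theorem these lists converge. So the limit pair is matched.

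**Step 2 (three sheets).** Suppose that $f_1$ is not an ovaloid. Then $n_1$ has a fold. The number $N(u)$ of preimages of a regular value jumps by $2$ across its image.

In genus zero $N$ is odd, so $N\ge3$ somewhere. In positive genus, the Morse inequalities for height functions give $N(u)+N(-u)\ge4$ when $\pm u$ are regular. Since $N$ is not constant, again $N\ge3$ somewhere.

Choose three sheets $x_1(u),x_2(u),x_3(u)$ over a disc $U$ of regular values, and put
$$R_1(u)=\Big(\log\Big|\frac{\kappa_1(x_1(u))}{\kappa_1(x_3(u))}\Big|,\ \log\Big|\frac{\kappa_1(x_2(u))}{\kappa_1(x_3(u))}\Big|\Big).$$
Let $\mathcal Y$ be the set of triples $y$ of distinct regular points of $n_2$ with a common image $v(y)$. It is a surface on which $v$ is a local coordinate. Define $R_2:\mathcal Y\to\mathbb R^2$ by the same formula, using $\kappa_2$.

**Step 3 (perturbations).** The $a$-th sheet of $f_1$ has the form $s_a(u)u+\nabla s_a(u)$, and its curvature is $1/\det(\nabla^2s_a+s_aI)$. Here the derivatives are taken on $S^2$. After shrinking $U$, add to $s_1$ and $s_2$ small polynomials of degree at most three in a chart, multiplied by a cutoff that equals $1$ near $\overline U$. This gives a finite dimensional family of immersions $f_1^\tau$, all with the Gauss map $n_1$.

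The $1$-jet of $\log|\det(\nabla^2s+sI)|$ depends submersively on the $3$-jet of $s$. So the $1$-jet of $R_1^\tau$ at each point of $U$ depends submersively on $\tau$. After a first small perturbation and a further shrinking of $U$, we may thus assume that $R_1^\tau$ embeds $U$ for all small $\tau$. Inversion of jets is a diffeomorphism. Hence the $1$-jet of $(R_1^\tau)^{-1}$ at a fixed point also depends submersively on $\tau$, wherever it is defined.

Put $\Xi^\tau=(R_1^\tau)^{-1}\circ R_2$. For $u\cdot v>0$, let $\Pi_{u,v}:u^\perp\to v^\perp$ be the projection along $u$, which is an isomorphism. Let $\mathcal B_\tau$ be the set of $y\in\mathcal Y$ such that:

- $DR_2(y)$ is invertible;
- $u=\Xi^\tau(y)$ is defined, and $u\cdot v>0$ for $v=v(y)$;
- $\Pi_{u,v}\circ D\Xi^\tau(y)$ is a symmetric endomorphism of $v^\perp$.

For fixed $y$ and $u$, symmetry is a nontrivial linear condition on the derivative of $(R_1^\tau)^{-1}$ at $R_2(y)$. So each $y$ lies in $\mathcal B_\tau$ only for a null set of $\tau$. By Fubini's theorem, $\mathcal B_\tau$ is null for almost every $\tau$.

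**Step 4 (these pairs are unmatched).** Suppose that $(f_1^\tau,f_2)$ is matched. For almost every $u\in U$ there is then $y\in\mathcal Y$ with $v(y)=T(u)$ and $R_2(y)=R_1^\tau(u)$. It follows that
$$S(v(y))=u=\Xi^\tau(y).$$
By Sard's theorem we may also assume that $DR_2(y)$ is invertible. The set of $y$ with $S(v(y))=\Xi^\tau(y)$ and $DR_2(y)$ invertible has positive measure, because $T_\#\lambda_1=\lambda_2$ is absolutely continuous.

Almost every point of this set is a density point at which $h^\circ$ has an Alexandrov Hessian. At such a point $D\Xi^\tau=DS$. The Hessian $D^2h^\circ(v)$ is symmetric and takes values in $v^\perp$. Differentiating $S=\nabla h^\circ/|\nabla h^\circ|$ therefore gives
$$\Pi_{u,v}\circ DS(v)=D^2h^\circ(v)/|\nabla h^\circ(v)|\qquad\text{on }v^\perp .$$
Hence $\mathcal B_\tau$ has positive measure. By Step 3 this happens only for a null set of $\tau$. $\square$

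*Proof of Theorem 4.1(b) and (c).* Part (b) is contained in Proposition 4.3. For (c), take the pairs of ovaloids together with the unmatched stable pairs. This set is open and dense by [2] and Lemma 4.6. For the unmatched pairs, Propositions 4.3 and 4.5 give (c)(2).

For ovaloids, the maps $n_i$ are orientation preserving diffeomorphisms, and the measures $\mu_i$ have smooth positive densities $\rho_i$. Take a dual pair. For a Borel set $E\subset S^2$, the radial projection of $\partial h(E)\subset\partial K$ equals $S^{-1}(E)$ up to a null set. Its $\lambda_2$-measure is $\lambda_1(E)$. So the surface area measure of $K$ has a density between two positive constants.

Caffarelli's regularity theory [5] states that in this situation $h\in C^{1,\alpha}$ for some $\alpha\in(0,1)$, and that $h\in C^{k+2,\alpha}$ whenever the density is $C^{k,\alpha}$. The radial projection has Jacobian $h/|\nabla h|^3$, and $h^\circ\circ T=1/|\nabla h|$. The density is therefore
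$$h\,|\nabla h|^5\,\rho_1/(\rho_2\circ T).$$
By induction $K$ is smooth with positive curvature, and $T$ is an orientation preserving diffeomorphism.

The map $\gamma=n_2^{-1}\circ T\circ n_1$ has $J=1$ and $H=0$, so $\mathcal E(\gamma)=0$ by (2.3). Conversely, $\mathcal E(\gamma)=0$ forces $H=0$ almost everywhere, and hence $n_2\circ\gamma=T\circ n_1$. $\square$

## 5. Conclusion

We have turned the identity between the SRNF and WFR distances into a quantitative statement. With $L$-bi-Lipschitz reparametrizations, the error in the squared distance is $O(1/L)$ for PL surfaces. It vanishes for ovaloids once $L$ is large, and it is $L^{-2/3+o(1)}$ for all other generic pairs of smooth closed surfaces. The last rate limits every method that searches over reparametrizations of bounded distortion. Methods that solve the transport problem directly, such as the algorithm of [1], are not subject to it.

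**Open Questions and Future Work:** We do not know whether the factor $\log^5(1/\varepsilon)$ can be removed. For smooth pairs with unstable Gauss maps we have proved only the error bound $O(L^{-1/2})$, and it remains open whether the exponent $2/3$ holds for them as well. It would also be interesting to find the rates for surfaces of low Hölder regularity, and to follow the passage from $L^{-2/3}$ to $L^{-1}$ for fine triangulations of a smooth surface.
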